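# A One-Tangent Proof of the Regret Bound for Imitating an Improving Supervisor

Claude

*Autonomous unpublished manuscript*

## Abstract

Balakrishna et al. (2019a) bound the static regret of online gradient descent when training labels come from a changing supervisor and performance is measured against the final one. We give a simpler proof of their theorem, with the same assumptions, step sizes and constants. We add to each loss a quadratic correction, chosen so that the corrections have a nonpositive sum. The corrected loss is convex, so it lies above its tangent plane at the learner's current parameter. The value of the correction at that point gives the logarithmic term of the bound, and the slope of the tangent gives the cost of the changing supervisor. No earlier regret bound is used.

## 1. Introduction

An on-policy imitation learner runs its own policy and asks a supervisor to label the states it reaches. If the supervisor is also learning, the early labels may disagree with the behavior that the learner should eventually copy. The main theorem of Balakrishna et al. (2019a) measures the resulting cost for online gradient descent (OGD). Regret against the final supervisor is at most a logarithmic term plus a multiple of the total disagreement between the intermediate supervisors and the final one.

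Their proof, like the later proofs of similar bounds discussed below, fixes the best parameter in hindsight and calculates how each step changes the learner's distance to it. The calculation produces an inner product with the training gradient, which must then be converted into a difference of losses under other labels.

In this work we let the comparison parameter vary. As a function of that parameter, the quantity to be bounded in each round has a shape that can be seen without the calculation: its negative is convex and nearly stationary at the learner's own parameter.

This note contributes:

1. A self-contained proof of the full theorem from one tangent inequality per round (Section 6.1).
2. An explanation of the two terms of the bound as a value and a slope at the same point. In particular, a learner with a fixed supervisor exactly minimizes its corrected loss in every round.

## 2. Related Work

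The theorem combines logarithmic regret for strongly convex losses with the effect of imperfect labels. We review proofs of each, and then the sources of the ideas used here.

### 2.1. Logarithmic Regret

The bound for OGD with exact gradients and step sizes $1/(\alpha i)$ is due to Hazan et al. (2007), building on Zinkevich (2003). Hazan (2016, Theorem 3.3) gives the textbook proof. The bound has also been derived by duality (Kakade & Shalev-Shwartz, 2008) and from an exact identity for projected steps (Meunier & Hendrickx, 2026, Lemma 3.3). The shortest proof we know is the potential argument of Bansal & Gupta (2017, Section 2.2). These results train and evaluate on the same losses, so a changing supervisor requires a further step.

### 2.2. Changing Supervisors and Inexact Gradients

Balakrishna et al. (2019a) carry a gradient error through the textbook proof. Zhang et al. (2026, Lemma 2) use the same method to obtain a pathwise inequality for noisy gradients.

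Balakrishna et al. (2019b, Theorem 4.1) instead reduce regret against the final supervisor to ordinary regret, which must then be bounded separately. In the notation below, their reduction charges $4\delta$ per unit of disagreement. This does not recover the coefficient $2GD$ of the original theorem when $\delta>GD/2$. Our argument gives both terms at once, with the original coefficient.

### 2.3. Potentials and Auxiliary Functions

The closest earlier proof is that of Bansal & Gupta (2017). Up to sign, our correction is the change in their potential over an unprojected step, and we treat the projection as they do. Adding telescoping terms to per-round objectives is also the idea behind reward shaping (Ng et al., 1999). Proving an inequality by making a convex function stationary at a chosen point is classical; see, for example, the proof of Theorem 2.1.5 in Nesterov (2004). Our contribution is to apply this last device to the loss and the potential together, as a function of the comparison parameter.

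## 3. Framework and Analysis

We work in the setting of Balakrishna et al. (2019a). We state explicitly three conventions that their analysis uses: the parameter set is closed and convex, all policies take values in the action space, and the step size is $1/(\alpha i)$.

### 3.1. Definitions

Vector norms are Euclidean, and matrices carry the induced operator norm.

1. **Supervisor:** In round $i\in\{1,\dots,N\}$, labels come from a map $\psi_i:\mathcal S\to\mathcal A$ from states to actions.

2. **Learner:** The policies $\pi_\theta:\mathcal S\to\mathcal A$ are differentiable in $\theta$, which ranges over a nonempty closed convex set $\mathcal K\subseteq\mathbb R^d$. Round $i$ uses $\theta_i$, and $J_i(s)$ is the Jacobian of $\theta\mapsto\pi_\theta(s)$ at $\theta_i$.

3. **Loss:** Let $\mathbb E_i$ denote the average over states $s$ in the $i$-th minibatch, which is held fixed when differentiating. Set $l_i(\theta,\psi)=\mathbb E_i\|\pi_\theta(s)-\psi(s)\|^2$, so that
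$$
\nabla l_i(\theta_i,\psi)=2\,\mathbb E_i\big[J_i(s)^T(\pi_{\theta_i}(s)-\psi(s))\big]. \tag{1}
$$

4. **OGD:** Starting from any $\theta_1\in\mathcal K$, set
$$
g_i=\nabla l_i(\theta_i,\psi_i),\qquad y_i=\theta_i-\frac{g_i}{\alpha i},\qquad \theta_{i+1}=\Pi_{\mathcal K}(y_i).
$$
Here $\Pi_{\mathcal K}$ is Euclidean projection. We use its standard property that $\|\theta-\Pi_{\mathcal K}(y)\|\le\|\theta-y\|$ for all $\theta\in\mathcal K$ and $y\in\mathbb R^d$ (see Bansal & Gupta, 2017, Section 2.1.1).

5. **Regret:** With $\theta^\star$ a minimizer of $\sum_{i=1}^N l_i(\theta,\psi_N)$ over $\mathcal K$,
$$
\mathrm{Regret}_N=\sum_{i=1}^N\big[l_i(\theta_i,\psi_N)-l_i(\theta^\star,\psi_N)\big].
$$

### 3.2. Assumptions

There are positive constants $\alpha,D,\delta,G$ such that the following hold in every round.

1. **Strong convexity:** For each supervisor $\psi$ and all $\theta,\theta'\in\mathcal K$,
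$$
l_i(\theta',\psi)\ge l_i(\theta,\psi)+\nabla l_i(\theta,\psi)^T(\theta'-\theta)+\frac\alpha2\|\theta'-\theta\|^2.
$$
2. **Bounded parameters:** $\mathcal K$ has diameter at most $D$.
3. **Bounded actions:** $\mathcal A$ has diameter at most $\delta$.
4. **Bounded Jacobian:** $\|J_i(s)\|\le G$ for all $s\in\mathcal S$.

### 3.3. Regret Analysis

**Theorem 1** (Balakrishna et al., 2019a). *Under Assumptions 1–4, every run of OGD satisfies*
$$
\mathrm{Regret}_N\le\frac{2G^2\delta^2}{\alpha}(1+\log N)+2GD\sum_{i=1}^N\mathbb E_i\|\psi_N(s)-\psi_i(s)\|.
$$

The proof is in Section 6.1. Since the bound holds for each run, the minibatches and supervisors may be random and may depend on the learner's past. Taking expectations gives the bound on expected regret.

For completeness, we also include the consequence for converging supervisors.

**Theorem 2** (Balakrishna et al., 2019a). *Suppose in addition that there is a deterministic sequence $f_i\to0$ such that, almost surely, $\mathbb E_i\|\psi_N(s)-\psi_i(s)\|\le f_i$ whenever $i\le N$. Then the bound in Theorem 1 is $o(N)$, almost surely and in expectation. If $f_i=C/i$, it is at most*
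$$
\Big(\frac{2G^2\delta^2}{\alpha}+2GDC\Big)(1+\log N).
$$

The proof is in Section 6.2.

## 4. Comparison with Earlier Proofs

We keep the projection property, the Jacobian estimates and a telescoping sum. The original proof joins these by three calculations, listed below with their equation numbers in Balakrishna et al. (2019a). We replace them by reading off the value, gradient and Hessian of the correction $q_i$.

| Earlier calculation | Equations | In our proof |
|---|---|---|
| Expand the squared distance after a step and solve for the cross term | (3)–(4) | Evaluate $q_i$ at $\theta_i$, where there is no cross term |
| Rewrite the cross term with the final labels, then isolate and bound the error | (5)–(13) | The error is the slope of the corrected loss |
| Regroup the distances to cancel the changing step size against strong convexity | (14)–(17) | $q_i$ has Hessian $-\alpha I$, so the corrected loss is convex |

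The more compact proofs also contain these calculations. The argument of Zhang et al. (2026) uses all three. Bansal & Gupta (2017) perform the first and a per-round form of the third, and would need the second to reach Theorem 1. The reduction of Balakrishna et al. (2019b) replaces the second by a comparison of losses and leaves the other two inside a cited regret bound.

Multiplied out, our tangent inequality is the usual one-step estimate for OGD with an inexact gradient. The simplification is that it never has to be multiplied out, and that the changing supervisor needs no separate perturbation argument.

## 5. Conclusion

After a telescoping correction, OGD nearly minimizes each round's loss under the final supervisor's labels. The only obstruction is a slope bounded by $2G$ times the disagreement between the current and final supervisors. This proves the theorem of Balakrishna et al. (2019a) with its original constants.

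## 6. Appendix

### 6.1. Proof of Theorem 1

Define the corrected loss $h_i(\theta)=l_i(\theta,\psi_N)+q_i(\theta)$, where
$$
q_i(\theta)=\frac\alpha2\Big[(i-1)\|\theta-\theta_i\|^2-i\,\|\theta-y_i\|^2\Big].
$$
We have $\sum_{i=1}^Nq_i(\theta^\star)\le0$. Indeed, the positive term of $q_1$ vanishes, and the positive term of $q_{i+1}$ is offset by the negative term of $q_i$, because projection gives $\|\theta^\star-\theta_{i+1}\|\le\|\theta^\star-y_i\|$.

The quadratic $q_i$ has Hessian $-\alpha I$, so $h_i$ is convex on $\mathcal K$ by Assumption 1. Also $\nabla q_i(\theta_i)=-\alpha i(\theta_i-y_i)=-g_i$, so (1) gives
$$
\nabla h_i(\theta_i)=2\,\mathbb E_i\big[J_i(s)^T(\psi_i(s)-\psi_N(s))\big].
$$
A convex function lies above its tangent plane. With Assumptions 2 and 4, this yields
$$
h_i(\theta_i)-h_i(\theta^\star)\le D\,\|\nabla h_i(\theta_i)\|\le2GD\,\mathbb E_i\|\psi_N(s)-\psi_i(s)\|. \tag{2}
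$$
Summing (2) and using $\sum_iq_i(\theta^\star)\le0$, we obtain
$$
\mathrm{Regret}_N\le-\sum_{i=1}^Nq_i(\theta_i)+2GD\sum_{i=1}^N\mathbb E_i\|\psi_N(s)-\psi_i(s)\|.
$$
Finally, $-q_i(\theta_i)=\|g_i\|^2/(2\alpha i)\le2G^2\delta^2/(\alpha i)$, since $\|g_i\|\le2G\delta$ by (1) and Assumptions 3 and 4. The theorem follows from $\sum_{i=1}^N1/i\le1+\log N$. $\square$

### 6.2. Proof of Theorem 2

Almost surely, the sum in Theorem 1 is at most the deterministic quantity $\sum_{i=1}^Nf_i$. For $m<N$,
$$
\frac1N\sum_{i=1}^Nf_i\le\frac1N\sum_{i=1}^mf_i+\sup_{i>m}f_i.
$$
Letting first $N\to\infty$ and then $m\to\infty$ shows that $\sum_{i=1}^Nf_i=o(N)$. The logarithmic term is also $o(N)$. If $f_i=C/i$, then $\sum_{i=1}^Nf_i\le C(1+\log N)$, which gives the last claim. $\square$
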